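\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\doteq}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rf}[1]{\overline{#1}}
\newcommand{\Kmin}{\underline{K}}
\newcommand{\thit}{t_{\mathsf{hit}}}
\newcommand{\Rall}{\calR^{\mathsf{all}}}
\newcommand{\nrm}[1]{\Vert #1 \Vert}

\title{Robust Identity Testing of Reversible Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

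\begin{document}
\maketitle

\begin{abstract}
Given one trajectory of an unknown Markov chain on $d$ states, we ask whether its Kazakos contrast to a reference is below $\alpha\eps$ or above $\eps$, for a fixed $\alpha\in(0,1)$. Wolfer and Watanabe pointed out that this robust problem was open even for symmetric chains. We solve it for stationary trajectories of irreducible reversible chains that have the stationary distribution of the reference. The minimax risk need not vanish as the trajectory grows. Provided that no holding probability of the reference is close to one, we compute its limit, for all but finitely many $\eps$, as a spectral profile of the reference. Up to any fixed slack in the risk and in the argument of the profile, $\bigO(d^2/(\eps\log d))$ observations attain this limit, whatever the mixing time and the smallest stationary probability. For small $\eps$, this order is necessary for some rapidly mixing symmetric references. When nothing is assumed about the unknown chain or its initial state, the same order suffices if $\eps$ is below a constant times the inverse hitting time of the reference, and this restriction cannot be removed.
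\end{abstract}

\section{Introduction}

A model is rarely exact, so a goodness-of-fit test should accept every source that is close enough to the reference. For independent observations on $d$ symbols, the cost of this tolerance is well understood. At constant accuracy it raises the sample complexity from order $\sqrt d$ \cite{paninski} to order $d/\log d$ \cite{vv}, and the dependence on the distance and on the amount of tolerance has been studied in detail \cite{dkw,cjkl}. We address the same question for Markov chains. There, tolerance affects both the number of observations and the very existence of a consistent test.

\paragraph{Informal robust problem statement ---}
We know a transition matrix $\rf P$ on $d$ states and observe a trajectory $X_1^n$ of an unknown transition matrix $P$. For the contrast $K$ defined in \eqref{eq:K}, we must accept when $K(P,\rf P)<\alpha\eps$ and reject when $K(P,\rf P)>\eps$. The chain cannot be restarted, and no bound on its mixing time is given.

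\paragraph{Related work ---}
The contrast goes back to Kazakos \cite{kazakos}. Daskalakis, Dikkala and Gravin \cite{ddg} used it to test the exact null hypothesis $P=\rf P$ for symmetric chains, with a bound that involves a hitting time. Cherapanamjeri and Bartlett \cite{cb} eliminated the hitting time and obtained $\tilde\bigO(d/\eps^4)$. Fried and Wolfer \cite{fw} treated reversible chains with matching stationary distributions, replacing $d$ by the inverse of the smallest stationary probability $\pi_\star$. Wolfer and Watanabe \cite{ww} reduced a restricted version of the reversible problem to the symmetric one by a Markov embedding. They observed that their reduction would carry over to the robust problem, which they stated with $\alpha=1/2$, but that no robust tester was available for symmetric chains.

Two results on estimation are close to ours. Bensimon, Kontorovich and Wolfer \cite{bkw} recently showed that estimating a dense transition matrix under this contrast takes $d^2/\eps$ observations, up to logarithms in the upper bound, without mixing assumptions. This does not yield a robust test, because $K$ has no triangle inequality. Han et al.\ \cite{han} obtained the rate $d^2/\log d$ for estimating the entropy rate of a reversible chain, with an upper bound that assumes relaxation time $\bigO(d/\log^3d)$.

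\paragraph{Contribution ---}
We answer the question of \cite{ww} in its minimax formulation, where both chains are irreducible and reversible with a common stationary distribution and the trajectory is stationary. We do not need the rationality and common-support assumptions of \cite{ww}.
\begin{enumerate}
\item We identify the risk that remains when $n\to\infty$, for references whose holding probabilities are below $(1-\eps)^2$ and for all but finitely many $\eps$ (Theorem~\ref{thm:main}). It is $\bigO(\eps)$ for an expander. For the lazy walk on a long cycle it is close to one.
\item A semidefinite program attains this risk, up to a fixed slack, from $\bigO(d^2/(\eps\log d))$ observations (Theorem~\ref{thm:main}). The length involves neither $\pi_\star$ nor any mixing or hitting parameter. For small $\eps$ its order is optimal in the worst case over references (Theorem~\ref{thm:lower}).
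\item For an arbitrary unknown chain and initial state, the hitting time $\thit$ of the reference becomes the obstacle (Theorem~\ref{thm:all}). The same length suffices when $\eps\thit$ is small. When $\eps\thit$ is large, testing is impossible for the reversible references of item 1, and it takes exponentially long for a directed cycle.
\end{enumerate}

\section{Preliminaries}
Let $\calX$ be a set of $d\ge2$ states. The reference $\rf P$ is irreducible, with stationary distribution $\pi$. For real functions on $\calX$, $\langle\cdot,\cdot\rangle$ and $\nrm{\cdot}$ refer to $L^2(\pi)$, and $\nu(f)=\sum_x\nu(x)f(x)$. Euclidean norms and inner products are written $|a|$ and $a\cdot b$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

\paragraph{Contrast function ---}
For a stochastic matrix $P$, put $M(x,y)=\sqrt{P(x,y)\rf P(x,y)}$ and
\begin{equation}\label{eq:K}
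K(P,\rf P)\eqdef1-\rho(M),\qquad K_B(P)\eqdef1-\rho(M_B),
\end{equation}
where $\rho$ is the spectral radius and $M_B$ is the principal submatrix on a nonempty set $B\subset\calX$. The squared Hellinger distance between the rows at $x$ is $h(x)=1-\sum_yM(x,y)$. Note that $K\le K_B$ and $\min h\le K\le\max h$. Write $Q(x,y)=\pi(x)P(x,y)$, $\rf Q(x,y)=\pi(x)\rf P(x,y)$, and, for a scalar or vector valued function $u$,
\begin{equation}\label{eq:F}
F(u)\eqdef\frac12\sum_{x,y}\Big|u(x)\sqrt{Q(x,y)}-u(y)\sqrt{\rf Q(x,y)}\Big|^2 .
\end{equation}

\paragraph{Reversibility ---}
We call $P$ $\pi$-reversible when $Q$ is symmetric. If both $P$ and $\rf P$ are, then $M$ is self-adjoint, and for scalar $u$,
\begin{equation}\label{eq:dirichlet}
F(u)=\nrm u^2-\langle u,Mu\rangle=\frac12\sum_{x,y}\pi(x)M(x,y)(u(x)-u(y))^2+\pi(hu^2).
\end{equation}
Hence $K_B(P)$ is the minimum of $F$ over unit vectors supported in $B$, and a nonnegative vector attains it. We write $F(\cdot,\cdot)$ for the associated symmetric bilinear form.

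\paragraph{Hitting times and resistance ---}
Let $T_x$ be the hitting time of $x$ and $T_x^+$ the first positive time at $x$. We set $\thit=\max_{x,y}\E_yT_x$, computed under $\rf P$. For an irreducible $\pi$-reversible $P$, let $r(x,y)$ be the effective resistance for the conductances $Q$. We use the following facts \cite{levin,lyons}. The function $r$ is a metric and equals the commute time. For $x\ne y$,
\begin{equation}\label{eq:res}
\frac1{r(x,y)}=\pi(x)\PP_x(T_y<T_x^+),\qquad r(x,y)\le\frac1\gamma\Big(\frac1{\pi(x)}+\frac1{\pi(y)}\Big),
\end{equation}
where $\gamma$ is the spectral gap of $P$. Foster's identity reads $\sum_{x,y}Q(x,y)r(x,y)=2(d-1)$.

\paragraph{Two classical tools ---}
For every metric $r$ on $d$ points and every $D>0$, there is a random partition into sets of diameter at most $D$ that separates each pair $x,y$ with probability at most $Cr(x,y)\log(d)/D$ \cite{bartal}. The little Grothendieck theorem \cite{pisier} states that a linear map $\Gamma$ from $(\bbR^\calX,\nrm\cdot_\infty)$ to a Euclidean space, with operator norm $\nrm\Gamma$, satisfies
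\begin{equation}\label{eq:groth}
\sum_j|\Gamma u_j|^2\le4\nrm\Gamma^2\max_x\sum_ju_j(x)^2
\end{equation}
for every finite family $u_j\in\bbR^\calX$.

\section{The robust identity testing problem}
Fix $\alpha,\eps\in(0,1)$. We start from the two assumptions that \cite{ww} takes from \cite{fw}.
\begin{enumerate}[(\text{A}.1)]
\item Both chains are irreducible and reversible.
\item Both chains have stationary distribution $\pi$.
\end{enumerate}
Let $\calV$ be the set of such $P$, and put
$$\calH_0=\{P\in\calV\colon K(P,\rf P)<\alpha\eps\},\qquad\calH_1=\{P\in\calV\colon K(P,\rf P)>\eps\}.$$
With $X_1\sim\pi$, the minimax risk over randomized tests $\phi$ is
$$\calR_n\eqdef\inf_\phi\Big\{\sup_{P\in\calH_0}\PP_{\pi,P}(\phi(X_1^n)=1)+\sup_{P\in\calH_1}\PP_{\pi,P}(\phi(X_1^n)=0)\Big\}.$$
The contrast is small as soon as the two chains nearly agree on one set $B$ that they seldom leave. A trajectory that starts elsewhere may never reach $B$. The next definition measures how much stationary mass such a set can miss.

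\begin{definition}[Contrast profile]
For reversible $\rf P$, let $\Kmin(B)$ be the minimum of $K_B(P)$ over all $\pi$-reversible stochastic matrices $P$, irreducible or not. For $s>0$, let
$$\theta(s)\eqdef\max\{1-\pi(B)\colon\emptyset\ne B\subset\calX,\ \Kmin(B)<s\}.$$
\end{definition}

The function $\theta$ depends only on $\rf P$, and it is well defined because $\Kmin(\calX)=0$. In terms of the Dirichlet eigenvalue $\lambda(B)=1-\rho(\rf P_B)$,
\begin{equation}\label{eq:profile}
\lambda(B)/2\le\Kmin(B)\le\lambda(B).
\end{equation}
The upper bound follows by taking $P=\rf P$, and the lower bound from $\langle u,Mu\rangle^2\le\langle u,Pu\rangle\langle u,\rf Pu\rangle$ for $u\ge0$. So $\theta$ is essentially an inverse spectral profile, in the spirit of \cite{gmt}.

\begin{theorem}\label{thm:main}
Let $\rf P$ be irreducible and reversible, $0<\alpha<\beta<1$ and $\eps,\delta\in(0,1)$. Put $\eta=\min\{\beta-\alpha,1-\beta\}/4$.
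\begin{enumerate}[(i)]
\item If $\displaystyle n\ge\frac{Ce^{2/\eta}}{\eta^2\delta^3}\cdot\frac{d^2}{\eps\log d}$, then $\calR_n\le\theta(\beta\eps)+\delta$.
\item If $\max_x\rf P(x,x)<(1-\eps)^2$, then $\calR_n\ge\theta(\alpha\eps)$ for every $n$.
\end{enumerate}
Under the condition of (ii), if $\alpha\eps$ is not one of the finitely many values $\Kmin(B)$, then
$$\lim_{n\to\infty}\calR_n=\theta(\alpha\eps).$$
\end{theorem}

\begin{proof}[Sketch]
Under $\calH_0$, a bounded function $v$ witnesses the small contrast on a set $B$ with short commute times (Section~\ref{sec:loc}). This set has mass at least $1-\theta(\beta\eps)$, and a trajectory that starts in it explores it quickly. We turn the transition counts into independent folded Gaussian variables and estimate $F$ on all bounded functions at once (Section~\ref{sec:gauss}). The test minimizes this estimate over the explored states. The full proof is in Section~\ref{sec:main}.
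\end{proof}

\begin{remark}
For the lazy walk on a cycle, an arc of $k$ states has $\lambda(B)\le C/k^2$. For $\eps<1/4$, every test therefore has risk at least $1-C/(d\sqrt{\alpha\eps})$, however long the trajectory. In the other direction, if $\rf P$ has spectral gap $\gamma$, then $\lambda(B)\ge\gamma(1-\pi(B))$, so $\theta(s)\le2s/\gamma$.
\end{remark}

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there is $d_\alpha$ such that the following holds for $d\ge d_\alpha$ and $\eps\le10^{-4}$. There is a symmetric reference with positive entries, spectral gap at least $1/3$ and hitting time at most $6d$, for which
$$n\le\frac{c\,\alpha\,d^2}{\eps\log d}\quad\Longrightarrow\quad\calR_n\ge\frac9{10}.$$
This remains true if $P$ is promised to have the same four properties.
\end{theorem}

Thus, for fixed $\alpha$ and $\delta\le1/2$ and for $\eps\le\min\{\delta/12,10^{-4}\}$, the worst-case length needed for risk $\delta$, over reversible references with gap at least $1/3$, is $\Theta(d^2/(\eps\log d))$. We have not optimized the dependence on $\alpha,\beta,\delta$, and particular references may need fewer observations.

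Finally, we drop (A.1) and (A.2). Let $\Rall_n$ be the minimax risk when $P$ ranges over all stochastic matrices and both suprema also run over the initial state.

\begin{theorem}\label{thm:all}
Let $\rf P$ be irreducible and $\alpha,\eps,\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item If $\eps\thit\le2^{-14}(1-\alpha)^2$ and $\displaystyle n\ge\frac{C\log(2/\delta)}{(1-\alpha)^2}\cdot\frac{d^2}{\eps\log d}$, then $\Rall_n\le\delta$.
\item If $\rf P$ is reversible, $\max_x\rf P(x,x)<(1-\eps)^2$ and $\alpha\eps\thit>2$, then $\Rall_n=1$ for every $n$. This holds even if $P$ is promised to be irreducible, reversible and started from its own stationary distribution.
\item If $d$ is even and $\rf P$ is the deterministic cycle $x\mapsto x+1$ on $\mathbb Z_d$, then $\Rall_n\to0$, but $\Rall_n\ge1-n(1-\alpha\eps)^d$. The lower bound holds even if $P$ is promised to be irreducible, doubly stochastic and started from the uniform distribution.
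\end{enumerate}
\end{theorem}

\section{Localization of the contrast}\label{sec:loc}
In this section the parameters are those of Theorem~\ref{thm:main}, $L\eqdef3e^{1/\eta}/\sqrt\delta$, and $P\in\calV$ satisfies
\begin{equation}\label{eq:small}
K_A(P)\ge\beta\eps\quad\text{whenever }0<\pi(A)<\delta .
\end{equation}
A minimizer of $F$ can be very large on states that are almost never visited. A level-set truncation, of the kind used for Faber--Krahn inequalities \cite{gmt}, removes these peaks. This step is what keeps $\pi_\star$ out of the final bound.

\begin{lemma}\label{lem:trunc}
If $K_B(P)\le(\beta-2\eta)\eps$, there is $v\colon\calX\to[0,L]$ supported in $B$ with $\nrm v=1$ and $F(v)\le K_B(P)+\eta\eps$.
\end{lemma}

\begin{proof}
Write $k=K_B(P)$ and let $u\ge0$ be a unit minimizer supported in $B$. Then $F(u,f)=k\langle u,f\rangle$ for every $f$ supported in $B$. The function $b(a)=a\,\pi((u-a)_+)$ satisfies $\int_0^\infty b(a)\,da/a=1/2$. Hence some $a$ between $2/\sqrt\delta$ and $2e^{1/\eta}/\sqrt\delta$ has $b=b(a)\le\eta/2$.

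Split $u=v_0+w$ with $v_0=\min\{u,a\}$, so that $\langle v_0,w\rangle=b$. Both parts are nonnegative nondecreasing functions of $u$, so $F(v_0,w)\ge0$ by \eqref{eq:dirichlet}. Therefore
$$F(w)\le F(u,w)=k(\nrm w^2+b),\qquad F(v_0)\le F(u,v_0)=k(\nrm{v_0}^2+b).$$
The support of $w$ has mass at most $a^{-2}<\delta$, so \eqref{eq:small} gives $F(w)\ge\beta\eps\nrm w^2$. It follows that $\nrm w^2\le b/(2\eta)\le1/4$, and $\nrm{v_0}^2=1-2b-\nrm w^2\ge1/2$. The function $v=v_0/\nrm{v_0}$ satisfies $v\le\sqrt2a\le L$ and $F(v)\le k(1+2b)\le k+\eta\eps$.
\end{proof}

We next confine the witness to a well-connected set. Working on such sets is the idea of \cite{cb}, and clustering by effective resistance appears in \cite{alev}. Our partition depends on the unknown chain and is used only in the analysis.

\begin{lemma}\label{lem:cluster}
If $K(P,\rf P)<\alpha\eps$, there is a set $B$ with $K_B(P)\le(\alpha+2\eta)\eps$ and
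$$\max_{x,y\in B}r(x,y)\le D\eqdef\frac{CL^2d\log d}{\eta^2\eps}.$$
\end{lemma}

\begin{proof}
Lemma~\ref{lem:trunc} on $\calX$ gives a unit vector $0\le v\le L$ with $F(v)\le(\alpha+\eta)\eps\le\eps$. For a partition of $\calX$, let $\sum'$ denote summation over the ordered pairs that it separates, and put $q=\sum'Q(x,y)$. By Foster's identity, the random partition of $(\calX,r)$ at diameter $D$ has $\E q\le Cd\log(d)/D$. Choosing the constant in $D$ large enough, we can fix a partition with $q\le\eta^2\eps/(9L^2)$.

Put $a_{xy}=v(x)\sqrt{Q(x,y)}-v(y)\sqrt{\rf Q(x,y)}$, so that $\sum a_{xy}^2=2F(v)\le2\eps$. Summing over the parts $B$ and using Cauchy--Schwarz,
\begin{align*}
\sum_BF(v1_B)-F(v)&={\sum}'v(x)v(y)\sqrt{Q(x,y)\rf Q(x,y)}\\
&={\sum}'v(x)\sqrt{Q(x,y)}\,\big(v(x)\sqrt{Q(x,y)}-a_{xy}\big)\le L^2q+L\sqrt{2q\eps}\le\eta\eps .
\end{align*}
Since $\sum_B\nrm{v1_B}^2=1$, some part has $v1_B\ne0$ and $F(v1_B)\le(\alpha+2\eta)\eps\nrm{v1_B}^2$.
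\end{proof}

\section{Reduction to Gaussian observations}\label{sec:gauss}
Here $P$ is any stochastic matrix unless stated otherwise.

\paragraph{Local times ---}
The tester attaches an independent exponential holding time of mean one to each step, self-loops included. The local time $\ell_x(t)$ is the time spent at $x$ up to time $t$, divided by $\pi(x)$. The resulting process can be built from independent Poisson processes $Z_{xy}(\cdot)$ of rates $Q(x,y)$, one for each ordered pair: the chain moves from $x$ to $y$ whenever $\ell_x$ reaches a point of $Z_{xy}$. This is the continuous-time version of Billingsley's array \cite{billingsley}.

Fix a level $m>0$, and let $S$ be the set of states whose local time is at least $m$ at the last observed transition. The counts $Z_{xy}(m)$ are defined for all pairs and are independent. Those with $x\in S$ are observed.

\begin{lemma}\label{lem:local}
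Let $P$ be irreducible and $\pi$-reversible. Start the chain at $z$, and let $\sigma$ be the first time at which $\ell_z=s$. Then $\E\sigma=s$, and for $x\ne z$,
$$\PP\big(\ell_x(\sigma)\notin[s/2,2s]\big)\le2\exp\Big(-\frac s{12\,r(x,z)}\Big).$$
\end{lemma}

\begin{proof}
Write $r=r(x,z)$. By \eqref{eq:res}, excursions from $z$ that reach $x$ occur at rate $1/r$ in the clock $\ell_z$, and each adds to $\ell_x$ an independent exponential variable of mean $r$. Thus $\E\ell_x(\sigma)=s$, and $\E\sigma=\sum_x\pi(x)\E\ell_x(\sigma)=s$. Moreover $\E e^{t\ell_x(\sigma)}=\exp(st/(1-tr))$ for $t<1/r$. Apply Chernoff's bound with $tr=1-1/\sqrt2$ and with $tr=1-\sqrt2$.
\end{proof}

\paragraph{From Poisson to Gaussian ---}
Put $p_{xy}=\sqrt{mQ(x,y)}$ and $\rf p_{xy}=\sqrt{m\rf Q(x,y)}$. Given the counts, draw independent $Y_{xy}\ge0$ such that $Y_{xy}^2$ has the Gamma law with shape $Z_{xy}(m)+1/2$ and scale one. A noncentral chi-square law is a Poisson mixture of central ones, so in distribution
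$$Y_{xy}=|p_{xy}+\xi_{xy}|,\qquad\xi_{xy}\sim\mathcal N(0,1/2)\text{ independent}.$$
We must therefore estimate the absolute value of a Gaussian mean with small bias. The Fourier method below follows the idea of Lepski, Nemirovski and Spokoiny \cite{lns}; see also \cite{cailow}. Set $\Omega=\sqrt{1+\log d}$ and $G=e^{\Omega^2/4}\le2d^{1/4}$. Let $c_0<1$ be the constant for which $|y|=c_0\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$, and define the even function
$$g(y)\eqdef c_0\int_0^\infty\frac{1-(1-\omega^2/\Omega^2)_+\,e^{\omega^2/4}\cos\omega y}{\omega^2}\,d\omega .$$

\begin{lemma}\label{lem:g}
Let $p,y\ge0$, $\xi\sim\mathcal N(0,1/2)$ and $b(p)=\E g(p+\xi)-p$. Then
$$|b(p)|\le\frac2\Omega,\qquad p\,|b(p)|\le\frac1{\Omega^2},\qquad|g(y)-y|\le\frac{CG}{1+y}.$$
\end{lemma}

\begin{proof}
Let $\psi$ be integrable and of bounded variation on $[0,\infty)$. Then $|\int_0^\infty\psi(\omega)\cos\omega y\,d\omega|$ is at most $\int|\psi|$. Integrating by parts, it is also at most the total variation of $\psi$ divided by $y$.

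Since $\E\cos\omega(p+\xi)=e^{-\omega^2/4}\cos\omega p$, we have
$$b(p)=c_0\int_0^\infty\min\{\Omega^{-2},\omega^{-2}\}\cos\omega p\,d\omega,$$
which gives the first two bounds. Next, $g(y)-y=c_0\int_0^\infty\psi(\omega)\cos\omega y\,d\omega$, where $\psi(\omega)=\omega^{-2}$ for $\omega\ge\Omega$ and
$$\psi(\omega)=\frac{e^{\omega^2/4}}{\Omega^2}-\frac{e^{\omega^2/4}-1}{\omega^2}\qquad\text{for }\omega\le\Omega .$$
Both fractions are increasing and bounded by $G/\Omega^2$. So $\int|\psi|$ and the total variation of $\psi$ are at most $3G$.
\end{proof}

\paragraph{Uniform estimation ---}
For $u\colon\calX\to\bbR^d$, define
$$\widehat F(u)\eqdef\frac1{2m}\sum_{x,y}\Big[|u(x)|^2\big(Y_{xy}^2-\tfrac12\big)-2\,u(x)\cdot u(y)\,\rf p_{xy}\,g(Y_{xy})+|u(y)|^2\,\rf p_{xy}^2\Big].$$
When $u$ is supported in $S$, this uses only observed counts. Scalar functions are included by using a single coordinate.

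\begin{lemma}\label{lem:est}
Let $L\ge1$ and $\eta,\delta,\eps\in(0,1)$. If $m\ge CL^2d^2/(\eta^2\delta\eps\log d)$, then with probability at least $1-\delta/4$,
$$|\widehat F(u)-F(u)|\le\eta F(u)+\eta\eps\qquad\text{for all }u\colon\calX\to\bbR^d\text{ with }\max_x|u(x)|\le L .$$
\end{lemma}

\begin{proof}
Let $a_{xy}(u)=u(x)p_{xy}-u(y)\rf p_{xy}$, so that $|a(u)|^2\eqdef\sum_{x,y}|a_{xy}(u)|^2=2mF(u)$. Substituting $u(y)\rf p_{xy}=u(x)p_{xy}-a_{xy}(u)$ gives
\begin{equation}\label{eq:split}
2m\big(\widehat F(u)-F(u)\big)=\sum_{x,y}|u(x)|^2W_{xy}+2\sum_{x,y}u(x)\cdot a_{xy}(u)\,\big(b(p_{xy})+\zeta_{xy}\big),
\end{equation}
where, dropping indices, $\zeta=g(Y)-\E g(Y)$ and
$$W=Y^2-\tfrac12-p^2-2p(g(Y)-p)=(Y-p)^2-\tfrac12-2p(g(Y)-Y).$$
We bound the contributions of $W$, $b$ and $\zeta$ in turn.

The first expression for $W$ gives $|\E W|=2p|b(p)|\le2/\Omega^2$. Since $|Y-p|\le|\xi|$, we have $p\le(1+Y)(1+|\xi|)$. The second expression and Lemma~\ref{lem:g} then give $\E W^2\le CG^2$. The first sum in \eqref{eq:split} is at most $L^2A$ in absolute value, where $A=\sum_x|\sum_yW_{xy}|$. By independence,
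$$\E A\le2d^2/\Omega^2+CGd^{3/2}\le Cd^2/\log d .$$

By Cauchy--Schwarz, $|\sum_{x,y}u(x)\cdot a_{xy}(u)\,b(p_{xy})|\le L\,|a(u)|\,2d/\Omega$.

For the last term, the arrays $a(f)$ with $f\in\bbR^\calX$ form a deterministic subspace $\calA\subset\bbR^{\calX\times\calX}$ of dimension at most $d$. Let $\Gamma f$ be the orthogonal projection of the array $(f(x)\zeta_{xy})$ onto $\calA$. Writing $u_j$ for the coordinates of $u$ and using \eqref{eq:groth},
$$\Big|\sum_{x,y}u(x)\cdot a_{xy}(u)\,\zeta_{xy}\Big|=\Big|\sum_j\Gamma u_j\cdot a(u_j)\Big|\le2L\nrm\Gamma\,|a(u)| .$$
The $\zeta_{xy}$ are independent and centered. They are sub-Gaussian with parameter $CG$, because $|g(Y)-p|\le|\xi|+CG$. The norm $\nrm\Gamma$ is at most twice the maximum of $\sum_{x,y}f(x)e_{xy}\zeta_{xy}$ over $f\in\{\pm1\}^\calX$ and $e$ in a $1/2$-net of the unit sphere of $\calA$, which can be taken of size at most $5^d$. Each of these at most $10^d$ sums is sub-Gaussian with parameter $CG$. Hence $\E\nrm\Gamma^2\le CG^2d\le Cd^2/\log d$.

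Combining the three bounds with $2st\le\eta s^2+t^2/\eta$ yields
$$|\widehat F(u)-F(u)|\le\eta F(u)+\frac{L^2}{2m\eta}\Big[A+\big(2d/\Omega+2\nrm\Gamma\big)^2\Big].$$
The bracket does not depend on $u$ and has expectation at most $Cd^2/\log d$. Markov's inequality concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
For (i), we may assume $\theta(\beta\eps)\le1-\delta$, since $\calR_n\le1$. Then every nonempty $A$ with $\pi(A)<\delta$ has $\Kmin(A)\ge\beta\eps$, so \eqref{eq:small} holds for all $P\in\calV$. Take $L$ and $D$ from Section~\ref{sec:loc}, and set
$$m=\frac{C_1L^2d^2}{\eta^2\delta\eps\log d}.$$
The ratio $m/D$ is proportional to $C_1d/(\delta\log^2d)$. We can therefore fix an absolute constant $C_1$ such that Lemma~\ref{lem:est} applies and $2d\,e^{-m/(6D)}\le\delta/4$. The hypothesis on $n$ ensures $n-1\ge8m/\delta$.

The test accepts if and only if there is $u\colon\calX\to\bbR^d$, supported in $S$, with
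$$\sum_x\pi(x)|u(x)|^2=1,\qquad\max_x|u(x)|^2\le L^2,\qquad\widehat F(u)\le(1-2\eta)\eps .$$
These constraints are linear in the Gram matrix of $u$, so this is a semidefinite program. It does not require computing $\theta$. The event of Lemma~\ref{lem:est} covers all bounded $u$, so the dependence between $S$ and the counts causes no difficulty.

\paragraph{Completeness case.}
Let $P\in\calH_0$, and take $B$ from Lemma~\ref{lem:cluster}. Since $\Kmin(B)\le K_B(P)\le(\beta-2\eta)\eps$, we have $\pi(B)\ge1-\theta(\beta\eps)$. Lemma~\ref{lem:trunc}, now applied to $B$, gives a unit vector $0\le v\le L$ supported in $B$ with $F(v)\le(\beta-\eta)\eps$. On the event of Lemma~\ref{lem:est},
$$\widehat F(v)\le(\beta+\eta)\eps\le(1-2\eta)\eps,$$
so the test accepts whenever $B\subset S$.

Suppose that $X_1=z\in B$, and apply Lemma~\ref{lem:local} with $s=2m$. Except with probability $2d\,e^{-m/(6D)}\le\delta/4$, every $x\in B$ has $\ell_x(\sigma)\ge m$. Transitions occur at rate one, so by optional stopping their number up to time $\sigma$ has mean $2m$. This number is below $n-1$ except with probability $\delta/4$. When both events hold, $B\subset S$. Altogether, the test rejects with probability at most $\theta(\beta\eps)+3\delta/4$.

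\paragraph{Soundness case.}
Let $P\in\calH_1$. Applying \eqref{eq:dirichlet} to each coordinate shows that every normalized $u$ has $F(u)\ge K(P,\rf P)>\eps$. On the event of Lemma~\ref{lem:est}, every such $u$ bounded by $L$ has $\widehat F(u)>(1-2\eta)\eps$. The test thus accepts with probability at most $\delta/4$, which proves (i).

\paragraph{The unavoidable risk.}
Let $B$ attain $\theta(\alpha\eps)$, and let $P'$ be $\pi$-reversible with $K_B(P')<\alpha\eps$. Define $P^0$ by keeping the off-diagonal entries $P'(x,y)$ with $x,y\in B$ and $\rf P(x,y)>0$, and moving all other mass to the diagonal. The matrix $P^0$ is $\pi$-reversible and no entry of $M_B$ has decreased, so $K(P^0,\rf P)<\alpha\eps$. Let $P^1=I$. By hypothesis, $K(P^1,\rf P)=1-\max_x\sqrt{\rf P(x,x)}>\eps$. By continuity of the spectral radius,
\begin{equation}\label{eq:pair}
P^i_t\eqdef(1-t)P^i+t\rf P\in\calH_i\qquad(i=0,1)
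\end{equation}
for all small $t>0$. For each $x\notin B$, both chains give probability at least $\pi(x)(1-t)^n$ to the constant trajectory at $x$. The two error probabilities of any test therefore sum to at least $(1-\pi(B))(1-t)^n$. Letting $t\to0$ proves (ii).

If $\alpha\eps$ is not a value of $\Kmin$, then $\theta(\beta\eps)=\theta(\alpha\eps)$ for $\beta$ close to $\alpha$. The limit follows from (i) and (ii) by letting $\delta\to0$. \qed

\begin{remark}
If $\rf P$ has a positive diagonal, the chains \eqref{eq:pair} have the same connection graph as $\rf P$. Both bounds then hold under the common-support assumption of \cite{ww} as well.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}
We use priors with matching moments and a Poisson model, as in \cite{lns,wuyang,han}. Here the matrices must also be exactly symmetric and stochastic. The diagonal will absorb the fluctuations of the row sums, and a hybrid argument will show that the self-loop counts do not reveal the hypothesis.

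\begin{lemma}\label{lem:moments}
For every $A$ above an absolute constant and every integer $k\ge1$, there are random variables $U_0,U_1\in[0,Ak^2]$ with equal moments up to order $k$, such that $\E|U_0-1|\le C/A$ and $\PP(U_1=0)\ge1/3$.
\end{lemma}

\begin{proof}
Let $f(x)=x(x-1)(x-2)\prod_{j=1}^k(1-x/(Aj^2))$. Give each of its $k+3$ roots $x$ the signed mass $1/f'(x)$. By Lagrange interpolation, this measure annihilates polynomials of degree at most $k+1$. Uniformly in $k$, its masses at $0$, $1$ and $2$ are $1/2$, $-1+\bigO(1/A)$ and $1/2+\bigO(1/A)$. Moreover,
$$\prod_{i\le k,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(k-j)!\,(k+j)!}{2\,(k!)^2}\ge\frac12,$$
so the mass at $Aj^2$ is $\bigO(A^{-2}j^{-4})$. The negative and positive parts thus have the same total mass $1+\bigO(1/A)$. Normalize them to obtain the laws of $U_0$ and $U_1$, respectively. Then $\E|U_0-1|\le C\sum_jA^{-1}j^{-2}$ and $\PP(U_1=0)=1/2+\bigO(1/A)$.
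\end{proof}

Take $k=\lceil6\log d\rceil$ and $A=C_2/\alpha$, with $C_2$ a large absolute constant. Put $w_{\max}=1+Ak^2$ and $\tau=100\eps$. Below, $o(1)$ refers to $d\to\infty$ with $\alpha$ fixed, uniformly in $\eps\le10^{-4}$.

\paragraph{The chains.}
Split $\calX$ into halves of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Assign a weight $w_{xy}=w_{yx}\in[1,w_{\max}]$ to each pair of distinct states in the same half. Set $P_w(x,y)=\tau w_{xy}/d$ for these pairs and $P_w(x,y)=1/d$ across the halves, and choose the diagonal so that rows sum to one. Call $w$ admissible if $\sum_yw_{xy}\le2d$ for all $x$. In that case $P_w$ is symmetric, stochastic and positive, with diagonal at least $1/4$. The transitions across the halves alone give spectral gap at least $\lfloor d/2\rfloor/d\ge1/3$. By \eqref{eq:res}, all commute times are at most $6d$. The reference is given by $w\equiv2$.

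Under prior $i\in\{0,1\}$, the weights are independent copies of $1+U_i$. Their common mean is at most $5/2$, and $w_{\max}=\bigO(A\log^2d)$. By Hoeffding's inequality and a union bound over rows, with probability $1-o(1)$ the weights are admissible and every $x$ satisfies
\begin{align*}
h(x)&\le\frac\tau d\sum_y|w_{xy}-2|\le\tau\,(C/A+o(1))<\alpha\eps&&\text{under prior }0,\\
h(x)&\ge\frac\tau{2d}(\sqrt2-1)^2\,\#\{y\colon w_{xy}=1\}\ge\frac\tau2(\sqrt2-1)^2\big(\tfrac16-o(1)\big)>\eps&&\text{under prior }1.
\end{align*}
The first line bounds the squared Hellinger distance by total variation. Since $\min h\le K\le\max h$, prior $i$ gives mass $1-o(1)$ to $\calH_i$.

\paragraph{The counts are indistinguishable.}
Put $\Lambda=k/30$ and $m=\Lambda d^2/(\tau w_{\max})$. Then $m\ge c\alpha d^2/(\eps\log d)$, and $m/(4d)\ge\Lambda$ for large $d$. Given $w$, consider independent Poisson counts with means $(m/d)\max\{P_w(x,y),0\}$. For admissible $w$, these are the counts $Z_{xy}(m)$.

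Change the law of the weights from prior $0$ to prior $1$, one pair at a time. When changing $\{x,y\}$, condition on all other weights. By Hoeffding's inequality, for large $d$, their sums in rows $x$ and $y$ are at most $3d/2$ except with probability $2e^{-\sqrt d}$. On this event, $P_w(x,x)$ and $P_w(y,y)$ are at least $1/4$ for every value of $w_{xy}$.

Only the four counts at $(x,y),(y,x),(x,x),(y,y)$ depend on $w_{xy}$. Let $\nu_1,\dots,\nu_4$ be their means when $w_{xy}=w_{\max}$; all four are at least $\Lambda$. In general the means are $\nu_1-s,\nu_2-s,\nu_3+s,\nu_4+s$, where $s=\Lambda(1-w_{xy}/w_{\max})\in[0,\Lambda]$. In $L^2$ of the law at $s=0$, the likelihood ratios at $s$ and $s'$ have inner product $\exp(ss'\sum_l\nu_l^{-1})$. Let $s_0,s_1$ be the values of $s$ under the two priors. Their first $k$ moments agree, so the two mixtures satisfy
$$4\,\mathrm{TV}^2\le\sum_{j>k}\frac{(\sum_l\nu_l^{-1})^j}{j!}\big(\E s_0^j-\E s_1^j\big)^2\le\sum_{j>k}\frac{(4\Lambda)^j}{j!}\le\sum_{j>k}e^{-j}\le d^{-6}.$$
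Summing over pairs, the laws of the whole array of counts under the two priors are within $d^2(d^{-3}+2e^{-\sqrt d})=o(1)$ in total variation.

\paragraph{The counts simulate a trajectory.}
Given the counts, place that many independent uniform points in $[0,m]$ for each pair. Draw a uniform initial state, and run the construction of Section~\ref{sec:gauss} until some local time exceeds $m$. This procedure does not use $w$. For admissible $w$, apply Lemma~\ref{lem:local} with $s=m/2$. Except with probability $2d\,e^{-m/(144d)}=o(1)$, all local times at $\sigma$ lie in $[m/4,m]$, so the simulation lasts for time at least $\sigma\ge m/4$. Transitions occur at rate one, so with probability $1-o(1)$ it produces at least $m/8$ of them.

Any test that uses $n\le m/8$ observations can therefore be run on the counts, at an additional error $o(1)$. Its risk is at least $1-o(1)$. \qed

\section{Proof of Theorem~\ref{thm:all}}
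Let $P$ be any stochastic matrix. Write $K=K(P,\rf P)$ and $H=\pi(h)$, and note that $H=F(1)$ by \eqref{eq:F}. Below the inverse hitting time, the contrast is close to this average.

\begin{lemma}\label{lem:hit}
\leavevmode
\begin{enumerate}[(a)]
\item If $a\eqdef\thit\min\{K,H\}\le1/64$, then $|K-H|\le8\sqrt a\,H$.
\item If $\thit H\le2^{-14}$ and $N=\lceil8\thit\rceil$, then from any initial state, the expected number of visits of $X_1^N$ to any $x$ lies between $0.8N\pi(x)$ and $1.2N\pi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x$, and let $f(y)=\E_yT_x\in[0,\thit]$, computed under $\rf P$. Then $f-\rf Pf=1-1_x/\pi(x)$, so every distribution $\nu$ satisfies
\begin{equation}\label{eq:poisson}
\nu(f-\rf Pf)=1-\nu(x)/\pi(x).
\end{equation}
The one-step variance $V=\rf P(f^2)-(\rf Pf)^2$ obeys
$$\pi(V)=\pi\big(f^2-(\rf Pf)^2\big)\le2\thit\,\pi(|f-\rf Pf|)\le4\thit .$$
Put $\Delta(y,z)=\sqrt{P(y,z)}-\sqrt{\rf P(y,z)}$, so that $\sum_z\Delta(y,z)^2=2h(y)$. Define
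$$e_1(y)=\sum_z\sqrt{\rf P(y,z)}\,\Delta(y,z)\big(f(z)-\rf Pf(y)\big),\qquad e_2(y)=\sum_z\Delta(y,z)^2\big(f(z)-\rf Pf(y)\big).$$
Expanding $M$ and $P$ in terms of $\Delta$ gives
\begin{equation}\label{eq:expand}
Mf=(1-h)\rf Pf+e_1,\qquad Pf=\rf Pf+2e_1+e_2 .
\end{equation}
We have $|e_1|\le\sqrt{2hV}$ and $|e_2|\le2\thit h$. For any distribution $\nu$, with $\varrho=\max_y\nu(y)/\pi(y)\ge1$, it follows that
\begin{equation}\label{eq:errors}
\nu(h)\le\varrho H,\qquad\nu(|e_1|)\le\sqrt{8\thit\,\varrho\,\nu(h)},\qquad\nu(|e_2|)\le2\thit\,\nu(h).
\end{equation}

For (a), take a distribution $\nu$ with $\nu M=(1-K)\nu$. Then $\nu(h)=K$, so $\thit K\le\varrho a$. By \eqref{eq:expand},
$$\nu(f-\rf Pf)=K\nu(f)-\nu(h\rf Pf)+\nu(e_1).$$
Both $K\nu(f)$ and $\nu(h\rf Pf)$ lie in $[0,\thit K]$. Thus \eqref{eq:poisson} and \eqref{eq:errors} give, for every $x$,
$$|1-\nu(x)/\pi(x)|\le\varrho\,(a+\sqrt{8a})\le4\varrho\sqrt a .$$
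This forces $\varrho\le2$, and then $|K-H|=|\nu(h)-\pi(h)|\le8\sqrt a\,H$.

For (b), let $\nu$ be the expected empirical distribution of $X_1^N$. By telescoping, $|\nu(f-Pf)|\le\thit/N\le1/8$. By \eqref{eq:poisson}--\eqref{eq:errors},
$$|1-\nu(x)/\pi(x)|\le\tfrac18+\varrho\,\big(2\sqrt{8\thit H}+2\thit H\big)\le\tfrac18+\tfrac\varrho{16}.$$
This forces $\varrho\le6/5$, so the right-hand side is at most $1/5$.
\end{proof}

\paragraph{Part (i).}
Put $\eta=(1-\alpha)/8$, so that $\eps\thit\le(\eta/16)^2$. By Lemma~\ref{lem:hit}(a), $|K-H|\le\eta H/2$ whenever $\min\{K,H\}\le\eps$. Hence $K<\alpha\eps$ implies $H\le(\alpha+\eta)\eps$, and $K>\eps$ implies $H>(1-\eta)\eps$.

Take $m=Cd^2/(\eta^2\eps\log d)$, and accept if and only if $S=\calX$ and $\widehat F(1)\le(\alpha+4\eta)\eps$. By Lemma~\ref{lem:est} with $L=1$ and $\delta=1/2$, with probability at least $7/8$ we have $\widehat F(1)\le(\alpha+3\eta)\eps$ under the null hypothesis, and $\widehat F(1)>(\alpha+5\eta)\eps$ under the alternative. It remains to show that $S=\calX$ is likely under the null.

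Cut the trajectory into $J=\lceil60m/N\rceil$ blocks of $N$ steps. Fix $x$ and a block, and condition on the past. Let $N_x$ be the number of visits to $x$ in the block and $U$ the sum of their holding times. By Lemma~\ref{lem:hit}(b) and the Markov property, $\E U\ge0.8N\pi(x)$ and
$$\E U^2=\E[N_x(N_x+1)]=2\sum_{i\le j}\PP(X_i=X_j=x)\le2.4N\pi(x)\,\E U\le3(\E U)^2 .$$
By the Paley--Zygmund inequality, the block adds at least $0.4N$ to $\ell_x$ with conditional probability at least $1/12$. By Chernoff's bound, at least $J/24$ blocks do so, except with probability $e^{-J/96}$. In that case $\ell_x\ge JN/60\ge m$. Since $N\le1/\eps$, we have $J\ge m\eps\ge Cd^2/\log d$, so $\PP(S\ne\calX)\le d\,e^{-J/96}\le1/8$.

The test uses $JN+1\le Cm$ observations and errs with probability at most $1/4$ from every initial state. A majority vote over $\bigO(\log(2/\delta))$ consecutive segments proves (i).

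\paragraph{Part (ii).}
By \cite[Lemma~10.2]{levin}, some state $x$ has $\E_\pi T_x\ge\thit/2$ under $\rf P$. For $B=\calX\setminus\{x\}$, reversibility gives
$$\E_\pi T_x=\langle1_B,(I-\rf P_B)^{-1}1_B\rangle\le1/\lambda(B).$$
Hence $\Kmin(B)\le\lambda(B)\le2/\thit<\alpha\eps$. Form the chains \eqref{eq:pair} for this $B$, but use $t^2$ in place of $t$ in row $x$. For small $t$, their contrasts are still below $\alpha\eps$ and above $\eps$, respectively. Both chains are irreducible, and reversible for the measure obtained from $\pi$ by multiplying $\pi(x)$ by $1/t$. As $t\to0$, both stationary trajectories are constant at $x$ for $n$ steps with probability tending to one. The risk is therefore one.

\paragraph{Part (iii).}
For this reference, $K(P,\rf P)=1-\prod_xP(x,x+1)^{1/(2d)}$. Consider the test that rejects if some state has fewer than $j$ observed departures. Otherwise it estimates each $P(x,x+1)$ from the first $j$ departures, and compares the resulting value of $K$ with $(1+\alpha)\eps/2$. The formula for $K$ is uniformly continuous, so the estimate is uniformly consistent as $j\to\infty$. Under the null, the chain makes a full turn in any $d$ given consecutive steps with conditional probability at least $(1-\alpha\eps)^{2d}$. So the required departures are observed with probability tending to one uniformly as $n\to\infty$, and $\Rall_n\to0$.

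For the lower bound, let $P_p$ follow the cycle, except that with probability $1-p$ it moves from $d/2-1$ to $0$, and with probability $1-p$ from $d-1$ to $d/2$. For $0<p<1$ this chain is irreducible and doubly stochastic, and $K(P_p,\rf P)=1-p^{1/d}$. Take $p_0>(1-\alpha\eps)^d$ and $0<p_1<(1-\eps)^d$. The two trajectories can be coupled so that they differ with probability at most $np_0$. Let $p_0$ decrease to $(1-\alpha\eps)^d$. \qed

\end{document}
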